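# Online revision of risk prediction models with a no-harm guarantee at every decision threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Objective:** A revised risk model can fit better than the locked model it replaces and still lead some users to worse decisions. We ask whether online revision can be non-inferior at every decision threshold at once, and what this costs.

**Materials and Methods:** We define Type I regret as the largest cumulative loss of net benefit over all thresholds, averaged over the reviser's own randomization. We propose threshold-budgeted revision (TBR), a wrapper for any online model. Outcomes may be adversarial. The distribution of the locked risks may shift arbitrarily within a likelihood ratio $\Lambda$ of an unknown reference distribution.

**Results:** TBR keeps Type I regret over $T$ patients below any chosen margin $\gamma>0$, even $\gamma=1/T$. Earlier guarantees covering all thresholds are of order $\sqrt T$. At every threshold, TBR is also within $\tilde O(\sqrt{\Lambda T})$ of the best benchmark rule. Lower bounds show that its trade-off between Type I and Type II regret is optimal up to logarithmic factors, in both net benefit and likelihood. If only $K$ fixed thresholds are protected, the minimax cost in log likelihood is $(K/2+o(1))\log T$, with no assumption on the data.

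**Discussion:** Randomization, a limit on case-mix shift, and binary outcomes are each needed. Dropping any one of them makes bounded Type I regret at all thresholds incompatible with learning.

**Conclusions:** When case-mix shift is bounded, all users of a risk model can be protected while each of them learns at nearly the unconstrained rate.

## BACKGROUND

Feng et al. [1] proposed judging an online model reviser by two quantities. Type I regret compares it with the locked model and measures safety. Type II regret compares it with the best revisions in hindsight and measures effectiveness. They bounded both for Bayesian logistic regression (BLR) and its Markov variant (MarBLR), and cautioned that these guarantees concern only the average negative log likelihood (NLL).

Users of a risk model act when the risk exceeds a threshold, and different users have different thresholds. Their gain is measured by net benefit [2], which a better NLL does not protect. Consider three equally common patient types with locked risks $1/5,1/2,4/5$ and true risks $5/12,1/2,35/36$. The score equations show that the best logistic recalibration doubles the odds, giving $1/3,2/3,8/9$. A user with threshold $0.6$ now treats the second type, and is harmed at a constant rate forever.

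Two lines of work address parts of this problem. For a single loss, one can have constant regret to a baseline and $\tilde O(\sqrt T)$ regret to the best expert [3,4], and the trade-off is well understood [5]. Constant regret is also possible for several mixable losses together [6], but threshold losses are not mixable. Separately, U-calibration and online omniprediction serve all users with one forecast [7–9]. These methods treat the locked model like any other benchmark, so they allow harm of order $\sqrt T$. Recent refinements concern smooth or mixable losses [10,11], or recalibration under a given loss [12]. We know of no earlier method that learns while keeping the harm to every user bounded.

## OBJECTIVE

We construct an online reviser whose cumulative harm to every user is at most a chosen margin, and we determine how much Type II regret this protection requires. The study is theoretical.

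## MATERIALS AND METHODS

**A Framework for Evaluating Harm at Every Threshold**

For time steps $t=1,\dots,T$, where $T\ge2$:

1. The reviser sees the locked risk $q_t\in(0,1)$ and the risk $f_t\in(0,1)$ from a challenger, such as MarBLR. It also sees the treatment probabilities $a_{i,t}\in[0,1]$ of $N$ benchmark rules.
2. It chooses a distribution $P_t$ on $(0,1)$ and releases a risk drawn from it.
3. The outcome $y_t\in\{0,1\}$ is observed. It may depend on the whole past and on $P_t$, but not on the current draw.

A user with threshold $c\in[0,1)$ treats when the risk exceeds $c$, and gains $y-c$ by treating. This is net benefit multiplied by $1-c$. Write $F_t(c)=P_t(p>c)$. The user's cumulative gain over the locked model, and the Type I regret, are

$$G_t(c)=\sum_{s\le t}\big(F_s(c)-1\{q_s>c\}\big)(y_s-c),\qquad R_{\rm I}=\sup_c\big(-G_T(c)\big)_+ .$$

Decision problems with binary outcomes are mixtures of threshold problems [13], so $R_{\rm I}$ also covers users with more than two actions.

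Let $\ell(p,y)$ denote the NLL. We use two forms of Type II regret:

$$R_{\rm NLL}=\sum_t\big(\mathrm E_{p\sim P_t}\ell(p,y_t)-\ell(f_t,y_t)\big),\qquad R_{\rm NB}=\max_i\sup_c\sum_t\big(a_{i,t}-F_t(c)\big)(y_t-c).$$

If the challenger is MarBLR, adding $R_{\rm NLL}$ to the cumulative bounds in [1] gives bounds against their dynamic oracle. Our bounds depend on $N$ only through $\log N$. The benchmark rules can therefore include every cutoff of every finite-precision logistic revision with a given number of update times.

Our analysis of all thresholds uses two assumptions.

* **(A1) Finite precision.** Each $q_t$ is a multiple of $1/M$. Enlarging $M$ if necessary, we take $M$ to be a multiple of $T$. The bounds depend only on $\log M$.
* **(A2) Bounded case-mix shift.** For some distribution $\mu$ and some $\Lambda\ge1$, we have $\Pr(q_t=v\mid\text{past})\le\Lambda\mu(v)$ for all $t$ and $v$.

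Assumption (A2) is the smoothed-adversary condition [14,15], imposed on the locked risks alone. The reviser knows neither $\mu$ nor $\Lambda$. Independent patients from a fixed population give $\Lambda=1$, however their outcomes drift. The Type I guarantee does not use (A2).

**Threshold-Budgeted Revision**

Raising a risk from $q$ to $p$ places a bet on behalf of every user with a threshold in $[q,p)$. TBR keeps accounts for these users and never stakes more than a fraction of any balance. This draws on proportional betting [16] and on the budgets used in conservative bandits [17]. The difficulty here is that the bets are coupled: a poor account blocks all thresholds beyond it.

Set

$$L=\log(8MT)+\log(1+T/\gamma),\qquad\kappa=\frac1{16L},\qquad c^-=\frac{\lfloor Tc\rfloor}{T},\qquad c^+=c^-+\frac1T .$$

Let $b(\pi,v)=\dfrac{\pi-v}{\pi(1-v)}$ for $v<\pi$, and $b(\pi,v)=0$ otherwise. Each threshold has an upward and a downward account, with initial balances $X_0^\uparrow(c)=X_0^\downarrow(c)=\gamma/2$. Given a working forecast $\pi\in(0,1)$, TBR changes the decision at $c$ with probability

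$$w_t^\pi(c)=\begin{cases}\min\Big\{1,\ \min\limits_{q_t\le u\le c}\kappa\, b(\pi,u^+)\,X_{t-1}^\uparrow(u)\Big\},&c\ge q_t,\\[2mm]\min\Big\{1,\ \min\limits_{c\le u<q_t}\kappa\, b(1-\pi,1-u^-)\,X_{t-1}^\downarrow(u)\Big\},&c<q_t.\end{cases}\tag{1}$$

That is, $P_t^\pi$ has survival function $F_t^\pi(c)=w_t^\pi(c)$ for $c\ge q_t$, and $F_t^\pi(c)=1-w_t^\pi(c)$ for $c<q_t$. The inner minima make this function nonincreasing. The distribution is supported on multiples of $1/M$ between $q_t$ and $\pi$.

TBR chooses $\pi_t$ by solving one scalar equation (Section A in the Appendix) and uses $P_t=P_t^{\pi_t}$ and $w_t=w_t^{\pi_t}$. It then adds $w_t(c)(y_t-c^+)$ to each upward account with $c\ge q_t$, and $w_t(c)(c^--y_t)$ to each downward account with $c<q_t$.

## RESULTS

**Theoretical Results**

Table 1 summarizes the bounds. Formal statements and proofs are in the Appendix.

*Table 1. Cumulative regret. Here $\bar\gamma=\max(\gamma,1)$, and $\tilde O$ hides powers of $L$ and $\log N$. The last two rows assume $\bar\gamma\le\sqrt T/2000$.*

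| | Type I, all thresholds | Type II, net benefit | Type II, NLL |
|---|---|---|---|
| BLR (Proposition 10) | $\Omega(T)$ | $\Omega(T)$ | $O(\log T)$ against a static revision [1] |
| Omniprediction [8,9] | $\tilde O(\sqrt T)$ | $\tilde O(\sqrt T)$ | |
| TBR (Theorems 4 and 7) | $\le\gamma$ | $\tilde O(\min\{\sqrt{\Lambda T},\,T/\bar\gamma\})$ | $\tilde O(\min\{\sqrt{\Lambda T/\bar\gamma},\,T/\bar\gamma^2\})$ |
| Any reviser (Theorem 9) | $\le\gamma$ | $\Omega(\min\{\sqrt{\Lambda T},\,T/\bar\gamma\})$ | $\Omega(\min\{\sqrt{\Lambda T/\bar\gamma},\,T/\bar\gamma^2\})$ |

For bounded $\Lambda$, protection is almost free in net benefit. Each user has Type II regret $\tilde O(\sqrt T)$, the rate of a single user with no safety constraint. Reducing $\gamma$ from $1$ to $1/T$ changes $L$ by only a constant factor.

Protection is costly in NLL. For constant $\gamma$ and $\Lambda$, the optimal Type II regret rises from logarithmic to $\tilde\Theta(\sqrt T)$. It falls as $\sqrt{T/\gamma}$ until $\gamma\approx T^{1/3}$, and as $T/\gamma^2$ after that.

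**Protecting a Fixed List of Thresholds**

Clinical guidelines often name only a few thresholds. For $K$ thresholds, a second reviser keeps the harm at each below $\gamma$. If $T\ge K\bar\gamma^2$, it satisfies

$$R_{\rm NLL}\le\frac K2\log\frac{T}{K\gamma^2}+4K$$

on every data sequence, without (A1) or (A2). The constant $K/2$ is optimal (Theorem 12). Protecting one threshold thus costs $\frac12\log T$, the familiar price of estimating one parameter.

**Limits of the Guarantee**

Bounded Type I regret forces linear Type II regret in each of three situations:

* The reviser releases nonrandom risks (Proposition 10).
* The case mix is unrestricted (Theorem 9 with $\Lambda=M$).
* The outcome has three categories. This holds even for independent outcomes with a known distribution, and even if Type I regret $o(\sqrt T)$ is allowed (Theorem 11).

## DISCUSSION

The upper and lower bounds reflect the same mechanism. A reviser must accumulate a balance at a threshold before it can routinely change decisions there. If the patients whose risks need raising have ever lower locked risks, it must keep starting again at new thresholds. Assumption (A2) limits the number of restarts to roughly $\sqrt{\Lambda T}$. Similar square-root counts appear in the online selection of monotone subsequences [19] and in smoothed learning with an unknown reference distribution [15].

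Our guarantees hold for every outcome sequence, but they average over the reviser's draws, as do the single-loss guarantees in [3,4]. Realized net benefit differs from this average by a mean-zero martingale, which can be of order $\sqrt T$. We also assume that the released risk does not affect the same patient's outcome. Finally, the constants and logarithmic factors for TBR are large, and we have not evaluated it on clinical data.

## CONCLUSION

For binary outcomes and bounded case-mix shift, a risk model can keep learning while the expected cumulative harm to every user stays below an arbitrarily small margin. TBR achieves this with optimal Type II regret, up to logarithmic factors.

---

# Appendix

## A Implementation of TBR

We choose $\pi_t$ by defensive forecasting [18,6]. All balances and all $F_t^\pi$ are constant on the $M$ *cells* $[k/M,(k+1)/M)$. Define

$$\varphi(v)=\tfrac12\big(1+\sqrt v-\sqrt{1-v}\big),\qquad\eta=\sqrt{8\log(4NM)/T},$$

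and let $\mathrm E_\pi$ denote expectation over $y\sim\mathrm{Bernoulli}(\pi)$. We use four families of tests $\xi_{j,t}(\pi,y)$.

* **(T1)** $\ell(\pi,y)-\ell(f_t,y)$.
* **(T2)** $\mathrm E_{p\sim P_t^\pi}\big[(\ell(p,y)-\ell(\pi,y))/L-36(\varphi(\pi)-\varphi(p))^2\big]$.
* **(T3)** For each rule $i$ and each cell $c$: $\ \eta\,(a_{i,t}-F_t^\pi(c))(y-\pi)-\eta^2/8$.
* **(T4)** For each of the $2M$ accounts and each $s\in\{0,\dots,T-1\}$:
$$1\{t>s\}\,2L\Big[\frac{m}{2X}-\log\Big(1+\frac\Delta X\Big)\Big].$$
Here $X$ is the current balance, $\Delta$ is its increment under $(\pi,y)$, and $m=\mathrm E_\pi\Delta\ge0$.

By (1), $|\Delta|\le\kappa X$, so balances stay positive and (T4) is well defined. Give each family total weight $1/4$, divided equally among its tests, and call the weights $\omega_j$. Put

$$S_t(\pi,y)=\sum_j\omega_j\exp\Big(\sum_{s<t}\xi_{j,s}(\pi_s,y_s)+\xi_{j,t}(\pi,y)\Big).$$

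TBR takes $\pi_t$ to be a root of $S_t(\pi,1)=S_t(\pi,0)$.

A root exists in $(0,1)$. Every term is continuous in $\pi$, and all terms except (T1) are bounded. The (T1) term sends $S_t(\pi,1)-S_t(\pi,0)$ to $+\infty$ as $\pi\to0$ and to $-\infty$ as $\pi\to1$.

As functions of $c$, the balances jump only at multiples of $1/T$ and at past locked risks. Evaluating $S_t$ therefore takes a number of operations polynomial in $T$ and $N$, whatever the value of $M$.

## B Type I and II Regret Bounds

### B.1 Notation and assumptions

We assume (A1) throughout this section, and write $\lesssim$ for inequality up to an absolute constant. A round is *upward* if $\pi_t\ge q_t$ and *downward* otherwise. Replacing risks and outcomes by one minus their values, and reversing the order of the cells, exchanges the two kinds of rounds and accounts. We therefore give proofs only for the upward case.

The function $b(\pi,v)$ is nonincreasing in $v$. For $v<\pi$ we have $(1-\pi)v\le\pi(1-v)$, so

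$$\mathrm E_\pi(y-v)^2=\pi(1-v)^2+(1-\pi)v^2\le\pi(1-v).\tag{2}$$

### B.2 Useful results

**Lemma 1.** For $0\le v<\pi\le1$, let $h=\varphi(\pi)-\varphi(v)$, $\alpha=\sqrt\pi-\sqrt v$ and $\beta=\sqrt{1-v}-\sqrt{1-\pi}$. Then

$$\tfrac12(\pi-v)\le h\le\sqrt{\pi-v},\qquad h^2\le b(\pi,v)(\pi-v),\qquad h\le b(\pi,v),\qquad\alpha^2+\beta^2\le4h^2 .$$

*Proof.* We have $h=(\alpha+\beta)/2$. Each of $\alpha,\beta$ is at least $(\pi-v)/2$, at most $\sqrt{\pi-v}$, and at most $(\pi-v)/\sqrt{\pi(1-v)}$. All four claims follow. ∎

**Lemma 2 (Tests).** For every test $j$ and every $t$, $\sum_{s\le t}\xi_{j,s}(\pi_s,y_s)\le\log(1/\omega_j)$.

*Proof.* It suffices to show that $\mathrm E_\pi e^{\xi_{j,t}(\pi,y)}\le1$ for every test. The choice of $\pi_t$ then gives $S_t(\pi_t,y_t)=\mathrm E_{\pi_t}S_t(\pi_t,y)\le1$ by induction, and each term of $S_t$ is positive.

For (T1) the expectation equals one. For (T3) the bound is Hoeffding's lemma.

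For (T2), Jensen's inequality lets us fix $p\in[1/M,1-1/M]$. Let $\lambda=1/L\le1/2$ and $\sigma=\exp\{(\ell(\pi,y)-\ell(p,y))/2\}\ge M^{-1/2}$. Then

$$\sigma^{-2\lambda}\le1+2\lambda(1-\sigma)+8(1-\sigma)^2 .$$

For $\sigma\ge1/2$ this follows from Taylor's theorem, since the second derivative is at most $16$. For $\sigma<1/2$ the left side is at most $M^{1/L}\le e$ and the right side is at least $3$. Apply Lemma 1 to $p$ and $\pi$, taken in increasing order. We have $\mathrm E_\pi(1-\sigma)^2=2\mathrm E_\pi(1-\sigma)=\alpha^2+\beta^2\le4h^2$. Hence $\mathrm E_\pi\sigma^{-2\lambda}\le e^{36h^2}$, as required.

For (T4), let $r=2L$ and $x=\Delta/X$, so that $|x|\le\kappa$ and $r\kappa=1/8$. Since $(1-\kappa)^{-r-2}\le(1-3r\kappa)^{-1}<2$, Taylor's theorem gives $(1+x)^{-r}\le1-rx+2r^2x^2$. Write $\Delta=w(y-c^+)$ with $0\le w\le\kappa b(\pi,c^+)X$. By (2), $\mathrm E_\pi\Delta^2\le\kappa Xm$. Thus

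$$\mathrm E_\pi(1+x)^{-r}\le1-\frac{rm}X(1-2r\kappa)\le e^{-rm/(2X)}.\qquad∎$$

The next lemma compares each balance with a quantity that never decreases. For a given account, let $m_t$ be the value of $m$ at time $t$ with $\pi=\pi_t$, and set

$$A_t=\tfrac12\Big(\gamma+\sum_{s\le t}m_s\Big)\in\Big[\frac\gamma2,\frac{\gamma+T}2\Big].$$

**Lemma 3.** For every account and every $t$, $X_t\ge A_t/2$.

*Proof.* By Lemma 2 for (T4), for all $s\le t$,

$$\log\frac{X_t}{X_s}\ge\sum_{u=s+1}^t\frac{m_u}{2X_{u-1}}-\frac12.\tag{3}$$

Let $s\le t$ be the last time at which $X_s\ge A_s$. It exists because $X_0=A_0$, and we may assume $s<t$. Then $X_{s+1}\ge(1-\kappa)X_s$ and $A_{s+1}\le(1+\kappa)X_s$. For $s+2\le u\le t$ we have $X_{u-1}<A_{u-1}$, and hence $\log(A_u/A_{u-1})\le m_u/(2X_{u-1})$. Applying (3) from time $s+1$ gives

$$\frac{X_t}{A_t}\ge e^{-1/2}\,\frac{1-\kappa}{1+\kappa}\ge\frac12,$$

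where we used $\kappa\le1/48$. ∎

### B.3 Type I regret results for TBR

**Theorem 4 (Type I regret for TBR).** On every data sequence, $G_t(c)\ge-\gamma$ for all $t$ and $c$. Moreover, consider any user with finitely many actions and utilities in $[0,1]$ who best responds to the reported risk, with a fixed rule for ties. Averaged over the draws, this user's cumulative utility is at most $2\gamma$ below its value under the locked model.

*Proof.* Since $c^-\le c\le c^+$, each increment of $G_t(c)$ is at least the corresponding increment of $X_t^\uparrow(c)+X_t^\downarrow(c)$. This sum starts at $\gamma$ and stays positive, which proves the first claim.

For the second, the expected utility of each action is affine in the risk, with slope in $[-1,1]$. Let the upper envelope have kinks $c_j\in(0,1)$ with slope increases $\delta_j$, so that $\sum_j\delta_j\le2$. Up to a term depending only on $y$, the utility of the best response to $p$ is

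$$\sum_j\delta_j\big(\theta_j1\{p\ge c_j\}+(1-\theta_j)1\{p>c_j\}\big)(y-c_j),$$

where $\theta_j\in[0,1]$ encodes the rule for ties. The user's gain is therefore $\sum_j\delta_j\big(\theta_j\lim_{c\uparrow c_j}G_t(c)+(1-\theta_j)G_t(c_j)\big)\ge-2\gamma$. ∎

### B.4 Type II regret results for TBR

Let $z_t$ be the support point of $P_t$ farthest from $\pi_t$, and define the *shortfall* $d_t=|\varphi(\pi_t)-\varphi(z_t)|$. Both Type II regrets will be bounded in terms of the shortfalls.

In an upward round, $w_t=1$ on $[q_t,z_t)$ and $w_t<1$ from $z_t$ onward. So for $c\ge z_t$,

$$w_t(c)=\min_{z_t\le u\le c}\kappa\,b(\pi_t,u^+)X^\uparrow_{t-1}(u)<1.\tag{4}$$

Take $c=z_t$. Lemma 3 gives $X_{t-1}^\uparrow\ge\gamma/4$, so $b(\pi_t,z_t^+)<64L/\gamma$. By Lemma 1 and $d_t\le1$,

$$d_t\le64L/\bar\gamma+T^{-1/2}.\tag{5}$$

The main step is to count the rounds with a given shortfall. A *scale* is a number $\epsilon=2^{-j}\in[T^{-1/2},1/4]$. Its *windows* are the intervals $I=\varphi^{-1}\big(((i-1)\epsilon,i\epsilon]\big)$ for $i=1,\dots,1/\epsilon$. Let $n(\epsilon,I)$ be the number of upward rounds with $4\epsilon\le d_t<8\epsilon$ and $z_t\in I$. Downward rounds are counted in the same way, using the mirror images of these windows.

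**Lemma 5.** Under (A2), with probability at least $1-1/T$, for both directions and all scales and windows,

$$n(\epsilon,I)\le\frac{20L^{3/2}\sqrt{\Lambda T\mu(I)}}{\epsilon}+\frac{33L^2}{\epsilon^2}.$$

*Proof.* Fix $\epsilon$ and $I$, and let $c$ be the right endpoint of $I$. If $c=1$, no round is counted, so assume $c<1$. Write $A_t(u)$ for the process $A_t$ of the upward account at $u$. For $q\le c$ define

$$Y_t(q)=\min\{A_t(u):u\in I,\ u\ge q\}.$$

This is nondecreasing in $t$, and $0\le\log(2Y_t(q)/\gamma)\le L-1$.

Consider a counted round. We have $\varphi(c^+)\le\varphi(c)+T^{-1/2}\le\varphi(z_t)+2\epsilon\le\varphi(\pi_t)-2\epsilon$. Lemma 1 then gives $b(\pi_t,c^+)(\pi_t-c^+)\ge4\epsilon^2$. Since $[z_t,c]\subseteq I$ and $z_t\ge q_t$, equation (4) and Lemma 3 give $w_t(c)\ge\frac\kappa2b(\pi_t,c^+)Y_{t-1}(q_t)$. Hence, for every $u\in[q_t,c]$,

$$A_t(u)-A_{t-1}(u)=\tfrac12w_t(u)(\pi_t-u^+)\ge\tfrac12w_t(c)(\pi_t-c^+)\ge\kappa\epsilon^2Y_{t-1}(q_t).$$

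It follows that

$$Y_t(q)\ge Y_{t-1}(q)+\kappa\epsilon^2Y_{t-1}(q_t)\qquad\text{for all }q\in[q_t,c].\tag{6}$$

*Rounds with $q_t\notin I$.* Here $q_t$ lies below $I$, so by (6), $\min_IA_t$ grows by a factor of at least $1+\kappa\epsilon^2$. This can happen at most $2L/(\kappa\epsilon^2)=32L^2/\epsilon^2$ times.

*Rounds with $q_t\in I$.* If $\mu(I)=0$ there are almost surely none, so assume $\mu(I)>0$. Define the *level* of $q\in I$ at time $t$ as $\lfloor\log(2Y_{t-1}(q)/\gamma)\rfloor$. There are at most $L$ levels. Let $\nu_t(q)$ be the $\mu$-mass of the points $q'\in I$ that satisfy $q'\ge q$ and have the same level as $q$. Put

$$\delta=\frac4\epsilon\sqrt{\frac{L\mu(I)}{\Lambda T}}.$$

First consider counted rounds with $\nu_t(q_t)\ge\delta$. Every $q'$ contributing to $\nu_t(q_t)$ has $Y_{t-1}(q')\le eY_{t-1}(q_t)$. By (6), $\log Y(q')$ rises by at least $\log(1+\kappa\epsilon^2/e)\ge\kappa\epsilon^2/3$. So the potential $\int_I\log Y_t\,d\mu$ rises by at least $\delta\kappa\epsilon^2/3$. The potential never falls, and it rises by at most $L\mu(I)$ in total. There are thus at most $48L^2\mu(I)/(\epsilon^2\delta)$ such rounds.

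Next consider rounds with $\nu_t(q_t)<\delta$. The set of grid points $q\in I$ with $\nu_t(q)<\delta$ is determined by the past. Within each level, all its points contribute to $\nu_t$ of the smallest one, so they have mass less than $\delta$. By (A2), $q_t$ lands in this set with conditional probability at most $\Lambda L\delta$. The number $Z$ of such rounds therefore satisfies $\mathrm Ee^Z\le\exp\{(e-1)T\Lambda L\delta\}$. By Markov's inequality, $Z\le2T\Lambda L\delta+L$ except with probability $e^{-L}$.

Adding the three counts gives the stated bound. There are at most $4\sqrt T$ choices of direction, scale and window, and $4\sqrt Te^{-L}\le1/T$. ∎

Let $D(c)$ be the sum of $d_t$ over the rounds in which $c$ lies in the closed interval between $z_t$ and $\pi_t$.

**Lemma 6.** On the event of Lemma 5,

$$\sum_td_t^2\lesssim L^2\Big(1+\min\Big\{\sqrt{\frac{\Lambda T}{\bar\gamma}},\frac T{\bar\gamma^2}\Big\}\Big),\qquad\sup_cD(c)\lesssim\sqrt T+L^{5/2}\min\Big\{\sqrt{\Lambda T},\frac T{\bar\gamma}\Big\}.$$

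*Proof.* Inequality (5) gives $\sum_td_t^2\lesssim1+L^2T/\bar\gamma^2$ and $D(c)\lesssim\sqrt T+LT/\bar\gamma$. It remains to prove the bounds involving $\Lambda$.

For the first, we may assume $\bar\gamma\le T^{1/3}$, since otherwise the minimum is $T/\bar\gamma^2$. Rounds with $d_t<8T^{-1/3}$ contribute at most $64T^{1/3}$. Every other round is counted at a scale $\epsilon\ge T^{-1/3}$, and (5) forces $\epsilon\le22L/\bar\gamma$. By Cauchy–Schwarz, $\sum_I\sqrt{\mu(I)}\le\epsilon^{-1/2}$. So in each direction, scale $\epsilon$ contributes at most

$$64\epsilon^2\sum_In(\epsilon,I)\lesssim L^{3/2}\sqrt{\Lambda T\epsilon}+L^2/\epsilon .$$

Summing these geometric series gives $\sum_td_t^2\lesssim L^2(\sqrt{\Lambda T/\bar\gamma}+T^{1/3})$. This suffices because $T^{1/3}\le\sqrt{T/\bar\gamma}$.

For the second, rounds with $d_t<8T^{-1/2}$ contribute at most $8\sqrt T$. At each scale, only nine windows per direction can contribute to $D(c)$. Each contributes at most $8\epsilon\,n(\epsilon,I)\lesssim L^{3/2}\sqrt{\Lambda T}+L^2/\epsilon$. There are at most $L$ scales, and $\sum_\epsilon1/\epsilon\le2\sqrt T$. Hence $D(c)\lesssim L^{5/2}\sqrt{\Lambda T}$. ∎

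**Theorem 7 (Type II regret for TBR).** Assume (A1) and (A2). For every $\gamma>0$, with probability at least $1-1/T$,

$$R_{\rm NLL}\lesssim L^3\Big(1+\min\Big\{\sqrt{\frac{\Lambda T}{\bar\gamma}},\frac T{\bar\gamma^2}\Big\}\Big),\qquad R_{\rm NB}\lesssim\sqrt{T\log(NM)}+L^{5/2}\min\Big\{\sqrt{\Lambda T},\frac T{\bar\gamma}\Big\}.$$

*Proof.* The support of $P_t$ lies between $z_t$ and $\pi_t$. Lemma 2 for (T1) and (T2) therefore gives

$$R_{\rm NLL}\le\log4+L\Big(\log4+36\sum_td_t^2\Big).$$

For net benefit, write $y_t-c=(y_t-\pi_t)+(\pi_t-c)$. Lemma 2 for (T3) gives

$$\sum_t(a_{i,t}-F_t(c))(y_t-\pi_t)\le\sqrt{T\log(4NM)/2}.$$

Also, $(a_{i,t}-F_t(c))(\pi_t-c)\le(1\{\pi_t>c\}-F_t(c))(\pi_t-c)$. The right side vanishes unless $c$ lies between $z_t$ and $\pi_t$. In that case it is at most $|\pi_t-z_t|\le2d_t$ by Lemma 1. So $R_{\rm NB}\le\sqrt{T\log(4NM)/2}+2\sup_cD(c)$. Lemma 6 completes the proof. ∎

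## C Lower Bounds

Suppose a reviser guarantees $G_T(c)\ge-\gamma$ for all outcome sequences. Then $\gamma+G_t(c)\ge0$ at all times, because the outcomes $y_s=1\{q_s>c\}$ for $s>t$ prevent any recovery. The next lemma says that such an account can rarely pay for many bets that have no advantage.

**Lemma 8.** Let $X_t$ be a nonnegative supermartingale with $X_0=x$ and increments bounded by $1$ in absolute value. Let $w_t\in[0,1]$ be predictable, with at most $n$ nonzero terms, and suppose the conditional variance of $X_t$ is at least $vw_t^2$. If $B=\theta\sqrt{vn}\ge2$, then

$$\Pr\Big(\sum_tw_t\ge\theta n\Big)\le\frac{4x}{B}.$$

*Proof.* Let $\tau$ be the first time that $X_t>B/2$. By the maximal inequality, $\Pr(\tau<\infty)\le2x/B$. We may assume $x\le B/2$, so $X_t\le B$ for $t\le\tau$.

The function $g(u)=2Bu-u^2$ is nonnegative and nondecreasing on $[0,B]$. For $t\le\tau$, the conditional mean of $g(X_t)$ is thus at most $g(X_{t-1})-vw_t^2$. Hence $\mathrm E\sum_{t\le\tau}vw_t^2\le2Bx$. If $\sum_tw_t\ge\theta n$, then $\sum_tvw_t^2\ge B^2$ by Cauchy–Schwarz. By Markov's inequality, the probability that this happens with $\tau=\infty$ is at most $2x/B$. ∎

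**Theorem 9 (Optimality of TBR).** Let $\Lambda\ge1$, $M\ge T$ and $\bar\gamma\le\sqrt T/2000$. There are two data distributions satisfying (A1) and (A2), with $N=1$, such that every reviser that guarantees $R_{\rm I}\le\gamma$ for all outcome sequences has, respectively,

$$\mathrm ER_{\rm NLL}\gtrsim\min\Big\{\sqrt{\frac{\Lambda T}{\bar\gamma}},\frac T{\bar\gamma^2}\Big\}\qquad\text{and}\qquad\mathrm ER_{\rm NB}\gtrsim\min\Big\{\sqrt{\Lambda T},\frac T{\bar\gamma}\Big\}.$$

*Proof.* Let $n=\lceil500\bar\gamma\rceil^2\le T/4$ and $\epsilon=1/(4\sqrt n)$. For an integer $1\le J\le\min\{\sqrt n/2,\,T/(4n)\}$, put

$$x=\frac T{4nJ},\qquad k=\big\lfloor\min\{x,\sqrt{\Lambda x}\}\big\rfloor\ge1 .$$

*Construction.* For $g=0,\dots,J-1$, choose a *group* of $k$ distinct multiples of $1/M$ in the interval $[\frac14+2g\epsilon,\ \frac14+2g\epsilon+\frac\epsilon2]$. This is possible because $k\le T/(4n)\le M\epsilon/2$. Call these points *atoms*. They lie in $[1/4,1/2]$, and we let $\mu$ be uniform on them.

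Run $k$ phases of $\lfloor T/k\rfloor$ rounds each. In phase $j$, the $j$th largest atom of each group is *current*. With probability $\rho=\min\{1,\Lambda/k\}$, draw $q_t$ uniformly from the current atoms, and otherwise draw it uniformly from the other atoms. Since $1/k\le\rho\le\Lambda/k$, (A2) holds. In any leftover rounds, draw $q_t$ from $\mu$.

A round is *active* if $q_t$ is current and has appeared fewer than $n$ times earlier in the phase. Set $f_t=q_t+\epsilon$ in active rounds and $f_t=q_t$ otherwise, and draw $y_t\sim\mathrm{Bernoulli}(f_t)$.

*Each atom delays the reviser.* Fix an atom $c$, and call the active rounds with $q_t=c$ its *block*. Let $w_t=F_t(c)$ in the block and $w_t=0$ elsewhere. Let $\mathcal E=\{\sum_tw_t\ge n/2\}$. Let $\Pr_0$ be the same data distribution, except that outcomes in the block have mean $c$.

Under $\Pr_0$, the process $\gamma+G_t(c)$ is a supermartingale until the end of the phase in which $c$ is current. To see this, note that rounds with $q_t>c$ have outcome mean above $c$. Rounds with $q_t\le c$ have outcome mean at most $c$, because up to that time any active round with $q_t<c$ belongs to a lower group. In both cases the expected increment is nonpositive.

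Lemma 8, with $\theta=1/2$ and $v=3/16$, gives $\Pr_0(\mathcal E)\le19\gamma/\sqrt n\le0.038$. The likelihood ratio of the true distribution to $\Pr_0$ has second moment at most $(1+\epsilon^2/v)^n\le e^{1/3}$. By Cauchy–Schwarz, $\Pr(\mathcal E)\le(0.038e^{1/3})^{1/2}\le1/4$.

The number of appearances of $c$ in its phase is binomial, with mean $\lfloor T/k\rfloor\rho/J\ge2n$. By Chebyshev's inequality, the block has $n$ rounds with probability at least $3/4$. Therefore

$$\mathrm E\sum_{t\in\text{block}}\big(1-F_t(c)\big)\ge n/4.\tag{7}$$

*NLL.* The expected regret in a round is $\mathrm E_{p\sim P_t}\mathrm{KL}(f_t\|p)\ge0$. In an active round it is at least $2\epsilon^2(1-F_t(q_t))$, by Pinsker's inequality. Summing (7) over the atoms gives $\mathrm ER_{\rm NLL}\ge Jk/32$.

Take $J$ as large as allowed. If $\sqrt n/2\le T/(4n)$, then $J\asymp\sqrt n$ and $Jk\gtrsim\min\{T/n,\,(\Lambda T/\sqrt n)^{1/2}\}$. Otherwise $Jk\ge J\gtrsim T/n$. Since $\sqrt n\asymp\bar\gamma$, the first claim follows.

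*Net benefit.* Take $J=1$, the threshold $c^*=\frac14+\frac\epsilon2$, and the rule $a_t=1\{f_t>c^*\}$. The expected regret at $c^*$ in a round is $(a_t-F_t(c^*))(f_t-c^*)\ge0$. In an active round it is at least $\frac\epsilon2(1-F_t(q_t))$. By (7), $\mathrm ER_{\rm NB}\ge k\sqrt n/32\gtrsim\min\{T/\sqrt n,\sqrt{\Lambda T}\}$. ∎

The next result is the standard argument against deterministic forecasters (see, for example, [7]), applied to our definitions.

**Proposition 10.** For every reviser that releases nonrandom risks, there is a sequence with constant $q_t$ and $f_t$ on which $R_{\rm NLL}+5R_{\rm I}\ge T/2$.

*Proof.* Let $q_t=1/4$, $f_t=0.9$ and $y_t=1\{p_t\le1/2\}$, where $p_t$ is the released risk. If $p_t>1/2$ in $n$ rounds, then $R_{\rm I}\ge-G_T(1/2)=n/2$. The reviser's NLL is at least $T\log2$, and the challenger's is $T\log(10/9)+n\log9$. So $R_{\rm NLL}\ge T\log1.8-2R_{\rm I}\log9$. ∎

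This challenger is a static logistic recalibration, so BLR has $R_{\rm NLL}=O(\log T)$ and hence $R_{\rm I}=\Omega(T)$. The harm at $c=1/2$ is also its net benefit regret against never treating.

**Theorem 11 (Three outcomes).** Let the outcomes be independent on $\{0,1,2\}$ with distribution $f=(\frac12,\frac14,\frac14)$. Let the challenger report $f$, and let the locked model report the uniform distribution. If $\bar\gamma\le\sqrt T/250$, there are two users with payoffs in $[-1,1]$ such that any reviser that harms each by at most $\gamma$ on all outcome sequences has $\mathrm ER_{\rm NLL}\ge T/72$.

*Proof.* User $\pm$ receives $0$ for not acting and $h_\pm(y)$ for acting, where

$$h_\pm=\pm\tfrac12(0,1,-1)+\tfrac1{4T}(2,-1,-1).$$

The user acts on a forecast $p$ when $\langle h_\pm,p\rangle>0$, and so never acts under the locked model.

Fix one user, and let $w_t$ be the probability that this user acts at time $t$. Some outcome has negative payoff, so the cumulative gain must be at least $-\gamma$ at all times. Under $f$, the payoff has mean $1/(8T)$ and variance at least $1/8$. Thus

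$$X_t=\gamma+\sum_{s\le t}w_sh_\pm(y_s)+\frac{T-t}{8T}$$

is a nonnegative supermartingale. Lemma 8 gives $\Pr(\sum_tw_t\ge T/4)\le51\bar\gamma/\sqrt T\le1/4$.

We have $\langle h_++h_-,p\rangle=(3p_0-1)/(2T)$, so at least one user acts whenever $p_0>1/3$. With probability at least $1/2$, therefore, $\sum_tP_t(p_0\le1/3)\ge T/2$. By Pinsker's inequality, every forecast with $p_0\le1/3$ has $\mathrm{KL}(f\|p)\ge1/18$. ∎

## D Regret Bounds for a Fixed List of Thresholds

**Theorem 12.** Fix thresholds $0<c_1<\dots<c_K<1$ and $\gamma>0$. Call a reviser *safe* if $G_T(c_k)\ge-\gamma$ for all $k$ and all data sequences.

(a) If $T\ge K\bar\gamma^2$, some safe reviser has $R_{\rm NLL}\le\frac K2\log\frac T{K\gamma^2}+4K$ on every data sequence.

(b) As $T\to\infty$, every safe reviser has $R_{\rm NLL}\ge(K/2-o(1))\log T$ on some data sequence.

*Proof of (a).* Keep one balance $X(c)=\gamma+G_{t-1}(c)$ for each listed threshold. Let $B=8\sqrt{T/K}\ge8\bar\gamma$, and define the concave function

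$$\psi(x)=\log x\quad(0<x\le B),\qquad\psi(x)=\log B+1-B/x\quad(x\ge B).$$

Consider the convex set of finitely supported distributions $P$ that keep all balances positive under both outcomes. Let $X^{P,y}(c)$ be the updated balance, and set

$$g_y(P)=\mathrm E_{p\sim P}\ell(p,y)-\ell(f_t,y)-\sum_c\big[\psi(X^{P,y}(c))-\psi(X(c))\big].$$

Both $g_0$ and $g_1$ are convex and bounded below. We claim that

$$\inf_P\mathrm E_\pi g_y(P)\le16/B^2\qquad\text{for all }\pi\in(0,1).\tag{8}$$

The left side is concave in $\pi$, so (8) extends to $\pi\in\{0,1\}$. The minimax theorem then yields a distribution $P$ with $g_0(P),g_1(P)\le17/B^2$, and the reviser uses it. It is safe because the balances stay positive. Summing over $t$ gives

$$R_{\rm NLL}\le\frac{17T}{B^2}+K\Big(\log\frac B\gamma+1\Big)\le\frac K2\log\frac T{K\gamma^2}+4K .$$

To prove (8), first suppose $\pi\ge q_t$. Since $\mathrm E_\pi\ell(f_t,y)\ge\mathrm E_\pi\ell(\pi,y)$, we may replace $f_t$ by $\pi$. For a listed threshold $c\in[q_t,\pi)$, put $\beta=(\pi-c)/(c(1-c))$ and $X=X(c)$. The concave function $w\mapsto\mathrm E_\pi\log(X+w(y-c))$ is maximized by Kelly's stake $w=\beta X$ [16]. This stake multiplies the balance by $\pi/c$ or $(1-\pi)/(1-c)$, for an expected logarithmic gain of $\mathrm{KL}(\pi\|c)$.

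Call $c$ *passable* if $\beta\ge8/B$ and $\beta X\ge1$. At a passable threshold, the stake $w=1$ is at most Kelly's stake, so it keeps the balance positive. It also does not decrease $\psi$ in expectation. If $X\le B-1$, this follows from concavity, because $\psi=\log$ on the relevant range. If $X>B-1$, put $\lambda=4/B$. The function $\psi'(x)e^{\lambda x}$ is nondecreasing on $[B-2,\infty)$, so by (2),

$$\mathrm E_\pi\psi(X+y-c)-\psi(X)\ge\frac{\psi'(X)}\lambda\,\mathrm E_\pi\big(1-e^{-\lambda(y-c)}\big)\ge\psi'(X)\big(\pi-c-\lambda\pi(1-c)\big).$$

This is nonnegative because $\pi(1-c)/(\pi-c)=1/\beta+1-c\le B/4$.

If all listed thresholds in $[q_t,\pi)$ are passable, releasing $\pi$ proves (8). Otherwise let $c$ be the smallest one that is not. There are two cases.

* If $\beta<8/B$, release $c$. The expected excess loss is $\mathrm{KL}(\pi\|c)\le\beta^2c(1-c)\le16/B^2$.
* Otherwise $\beta X<1$ and $X<B/8$, so $\psi=\log$ on the relevant range. Release $c+\delta$ with probability $\beta X$, and $c$ otherwise. As $\delta\downarrow0$, the expected excess loss tends to $\mathrm{KL}(\pi\|c)$, which the expected gain in $\psi$ at $c$ cancels.

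For $\pi<q_t$ the argument is the mirror image, applied to the listed thresholds in $(\pi,q_t)$. Releasing $c$ now changes the decision at $c$, and releasing $c+\delta$ does not. If all these thresholds are passable, we release $\pi+\delta$. This proves (8).

*Proof of (b).* Fix $\alpha\in(0,1/2)$ and let $n=\lfloor T/K\rfloor$. Use $K$ consecutive blocks of $n$ rounds. In block $k$, set $q_t=c_k$ and $f_t=c_k+\epsilon_k$, and draw $y_t\sim\mathrm{Bernoulli}(f_t)$, where $\epsilon_k>0$ solves

$$n\,\mathrm{KL}(c_k+\epsilon_k\|c_k)=(\tfrac12-\alpha)\log n .$$

For large $T$ we have $c_k+\epsilon_k<c_{k+1}$. In leftover rounds, also draw $y_t$ from the challenger's risk, so that every round has nonnegative expected regret.

Let $\mathcal E$ be the event that $\sum F_t(c_k)\ge\alpha n$, with the sum taken over block $k$. Let $\Pr_0$ be the distribution in which the outcomes of that block have mean $c_k$. Under $\Pr_0$, $\gamma+G_t(c_k)$ is a nonnegative supermartingale until the end of the block. Lemma 8 gives $\Pr_0(\mathcal E)=O(n^{-1/2})$.

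Under the true distribution, the log likelihood ratio $Z$ has mean $(\frac12-\alpha)\log n$ and variance $O(\log n)$. By Chebyshev's inequality,

$$\Pr(\mathcal E)\le\Pr\Big(Z>\frac{1-\alpha}2\log n\Big)+n^{(1-\alpha)/2}\Pr{}_0(\mathcal E)\to0 .$$

Each round of the block has expected regret at least $(1-F_t(c_k))\,\mathrm{KL}(c_k+\epsilon_k\|c_k)$. Hence $\mathrm ER_{\rm NLL}\ge K(1-\alpha-o(1))(\frac12-\alpha)\log n$. Letting $\alpha\downarrow0$ completes the proof. ∎
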